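# Optimally Tuned Ridge Regression Can Have Any Learning Curve, but Loses at Most a Factor of Two on Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the ridge penalty is the standard remedy for double descent. In high dimensions, the tuned risk is known to decrease with the sample size when the covariates are a linear image of independent coordinates. We determine what happens beyond this case, for well-specified linear models with independent noise. If each covariate vector carries a random scale, we give a necessary and sufficient condition on the scale distribution for monotonicity. It holds for Student and Laplace covariates. When it fails, more data can double the tuned risk, and the factor two is sharp. For mixtures of two Gaussians with non-proportional covariances, no such bound exists: the tuned risk can approximate any continuous curve below the risk of the zero predictor. Finally, for arbitrary covariates and a random target, we find the exact worst-case increase in finite samples.

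## 1 Introduction

This paper determines when a well-tuned ridge regression can get worse with more data. The risk of unregularized least squares can rise and then fall as the sample grows, which is one form of *double descent* [1, 2]. Nakkiran et al. [3] proved that optimal tuning removes the rise for isotropic Gaussian covariates, and asked how far this extends. Patil and Du [4] extended it, in the proportional limit, to any covariance, provided the whitened covariates have independent coordinates.

This proviso excludes covariates with fluctuating norms and data drawn from several populations. The counterexample in [3] does not decide these cases, since its noise depends on the input and it compares one sample with two. To our knowledge, the following question has remained open.

*In a well-specified linear model with independent noise, does optimal regularization always remove double descent? If not, when does it fail, and by how much?*

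**Contributions.** We answer the first question in the negative, and give sharp answers to the second in three settings.

- **An Exact Criterion.** For covariates $x=\sqrt t\,\Sigma^{1/2}z$, the limiting tuned risk is monotone for every covariance, target and noise level if and only if $u\mapsto\mathbb E[t/(t+e^{-u})]$ is log-concave (Theorem 2). Scales $\sqrt t$ that vary by a factor of at most $3+2\sqrt2$ always satisfy this condition, and this constant is sharp (Corollary 3).
- **A Sharp Factor of Two.** For every scale distribution, more data can at most double the limiting tuned risk. No smaller factor works (Theorem 4).
- **Arbitrary Curves.** At any noise level, a mixture of two centered Gaussians can make the tuned risk follow any prescribed continuous curve below the null risk (Theorem 5).
- **Arbitrary Covariates.** If the target is random and its second moment matrix has condition number $k$, the worst-case increase over all covariate distributions is exactly $(k+1)^2/(4k)$ in every dimension $d\ge3$ (Theorem 6).

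**Organization.** Section 2 reviews earlier results. Section 3 isolates two properties behind them. Section 4 removes the first property and Section 5 removes the second. Section 6 treats arbitrary covariates. Complete proofs are in Appendix A.

## 2 Prior Work on Tuned Ridge Regression

We observe $n$ i.i.d. pairs with $y=x^T\beta+\varepsilon$ and $x\in\mathbb R^d$. The noise is independent of $x$, with mean zero and variance $\sigma^2$. Stack the covariates as the rows of $X$, and for a fresh $x$ define
$$
\hat\beta_\lambda=(X^TX+d\lambda I)^{-1}X^Ty,\qquad R(n,\lambda)=\mathbb E\big[(x^T\hat\beta_\lambda-x^T\beta)^2\big],\qquad R^*(n)=\inf_{\lambda>0}R(n,\lambda).
$$
We call $R^*$ the *tuned risk*. Throughout, *monotone* means nonincreasing in the sample size.

Monotonicity has been obtained in two ways.

1. For an isotropic Gaussian prior on $\beta$ and Gaussian noise, tuned ridge regression is the Bayes estimator, so more data cannot hurt. By symmetry, a fixed target with isotropic Gaussian covariates [3] reduces to this case.
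2. For $x=\Sigma^{1/2}z$ with independent coordinates $z_j$, the risk has an explicit limit [2, 5], and its minimum over $\lambda$ is monotone [4]. This extends to distribution shift [6], and to random features under a Gaussian universality ansatz [7].

| Covariates | Noise | Regime | Tuned risk | Reference |
|---|---|---|---|---|
| Isotropic Gaussian | Independent | Finite $n$ | Monotone | [3] |
| $\Sigma^{1/2}z$ | General | Proportional | Monotone | [4] |
| Discrete, $d=2$ | Input-dependent | $n=1,2$ | One increase | [3] |
| $\sqrt t\,\Sigma^{1/2}z$ | Independent | Proportional | Exact criterion, sharp factor 2 | This paper |
| Two Gaussians | Independent | Proportional | Any continuous curve | This paper |
| Arbitrary, random $\beta$ | Independent | Finite $n$ | Sharp factor $(k+1)^2/(4k)$ | This paper |

*Table 1: Results on the dependence of the tuned risk on the sample size.*

**Interpolation Peaks.** Chen et al. [8] prescribe the ascents and descents of the ridgeless risk as a function of the dimension. Li and Sonthalia [9] show that mixing an isotropic Gaussian with a rank-one Gaussian moves the ridgeless peak into the under-parameterized regime. Recent work finds further interpolation peaks in heterogeneous designs [10, 11]. Such peaks do not by themselves answer our question. Anisotropic Gaussian designs also have several peaks, and in the proportional limit tuning removes all of them [4].

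## 3 Two Properties of the Covariates Make Tuning Work

Let $\Sigma$ have eigenvalues $s_i$ and orthonormal eigenvectors $v_i$. Let $n/d\to\gamma\in(0,\infty)$.

**Assumption 1.** The $s_i$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$. The measures $d^{-1}\sum_i\delta_{s_i}$ and $\sum_i s_i(v_i^T\beta)^2\delta_{s_i}$ converge weakly to a probability measure $H$ and a finite measure $G$, respectively.

For $\kappa>0$ and $j=1,2$, put
$$
D_j(\kappa)=\int\Big(\frac{s}{s+\kappa}\Big)^j dH(s),\qquad \theta(\kappa)=\frac{D_2(\kappa)}{D_1(\kappa)},\qquad B(\kappa)=\int\Big(\frac{\kappa}{s+\kappa}\Big)^2dG(s).
$$
The function $D_1$ decreases from $1$ to $0$, the function $B$ is nondecreasing, and $0<\theta<1$.

For Gaussian covariates, each $\lambda$ corresponds to an *effective penalty* $\kappa$ with $D_1(\kappa)<\gamma$, and the risk tends to
$$
\frac{B(\kappa)+\sigma^2D_2(\kappa)/\gamma}{1-D_2(\kappa)/\gamma}.\tag{1}
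$$
When $\gamma$ grows, we can retune $\lambda$ to keep $\kappa$ fixed, and (1) goes down. This argument rests on two properties.

> **Property 1 (Equal Leverage).** In the limit, every sample has the same influence on its own fitted value.

> **Property 2 (One Effective Penalty).** A single number $\kappa$ describes the shrinkage of all directions.

We will see that losing the first property costs at most a factor of two, while losing the second can cost an arbitrary factor.

## 4 Unequal Leverage

### 4.1 Model Assumptions

**Assumption 2.** The covariates are $x=\sqrt t\,\Sigma^{1/2}z$. The coordinates of $z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The scale $t$ is independent of $z$ and has a fixed law $\nu$ on $(0,\infty)$ with $\mathbb Et=1$.

The choice $t=1$ gives the model with independent coordinates. Gaussian $z$ gives the Gaussian scale mixtures, which include the multivariate Student and Laplace laws. For $g>0$, define
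$$
\ell=\frac{tg}{1+tg},\qquad L(g)=\mathbb E\ell,\qquad m(g)=\frac{\mathbb E\ell^2}{\mathbb E\ell}.
$$
Here $\ell$ plays the role of the leverage of a sample with scale $t$. The function $L$ increases from $0$ to $1$, and $L\le m<1$.

### 4.2 Limit of the Tuned Risk

Call a pair $(\kappa,g)\in(0,\infty)^2$ *feasible at* $\gamma$ if $D_1(\kappa)=\gamma L(g)$.

**Theorem 1 (Risk Formula).** *Suppose Assumptions 1 and 2 hold. For each $\lambda>0$, there is a unique feasible pair with $\lambda=\kappa D_1(\kappa)/g$, and $R(n,\lambda)$ converges to*
$$
F(\kappa,g)=\frac{B(\kappa)+\sigma^2\theta(\kappa)\,g\,(1-m(g))}{1-\theta(\kappa)\,m(g)}.\tag{2}
$$
*Moreover, $R^*(n)$ converges to $\mathcal R(\gamma):=\inf\{F(\kappa,g):(\kappa,g)\text{ is feasible at }\gamma\}$.*

Limits of this type at fixed $\lambda$ are known [12, 13, 14]. We include a proof because we assume only one moment of $t$ and need convergence of the infimum. The useful feature of (2) is that the covariance and target enter only through $\kappa$, the scale law only through $g$, and the sample size only through feasibility.

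### 4.3 Monotonicity Is Equivalent to Log-Concavity

**Theorem 2 (Exact Criterion).** *For a scale law $\nu$, the following are equivalent.*

1. *$\mathcal R$ is monotone for every $H$, every $G$ and every $\sigma^2>0$.*
2. *The function $m$ is nondecreasing.*
3. *The function $u\mapsto L(e^u)$ is log-concave.*

*Sketch.* More data lets us lower $g$ while keeping $\kappa$ fixed. This never raises the numerator of (2), and under the second condition it never lowers the denominator. For the converse, we build a spectrum for which $\theta$ has one narrow dip in the relevant range. At one sample size, this dip is aligned with a dip of $m$. At a larger sample size, no feasible pair uses both.

**Corollary 3 (Examples and a Threshold).**

1. *The criterion holds if $u\mapsto\mathbb P(\log t\ge u)$ is log-concave. This covers gamma, inverse gamma, log-normal and Pareto scales with finite mean. In particular, it covers multivariate Laplace covariates and Student covariates with more than two degrees of freedom.*
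2. *The criterion holds if $\sqrt t$ is supported in an interval $[c,rc]$ with $r\le3+2\sqrt2$. For every larger $r$, it fails for the two-point law on $\{c,rc\}$ that gives $rc$ probability $1/(1+r)$.*

For example, the limiting tuned risk is monotone for every mixture of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,25\Sigma)$. For $\frac67\mathcal N(0,\Sigma)+\frac17\mathcal N(0,36\Sigma)$, there are a covariance, a target and a noise level for which it is not. Thus heavy tails need not break monotonicity, while a gap between two scales can.

### 4.4 More Data Can at Most Double the Risk

**Theorem 4 (Factor of Two).** *Under Assumptions 1 and 2,*
$$
\mathcal R(\gamma')\le2\,\mathcal R(\gamma)\qquad\text{for all }\gamma'>\gamma.
$$
*For any $0<\gamma<\gamma'<1$, the supremum of $\mathcal R(\gamma')/\mathcal R(\gamma)$ over $\nu$, $H$, $G\ne0$ and $\sigma^2>0$ equals $2$.*

*Sketch.* The denominator of (2) is the sum of $1-\theta$ and $\theta(1-m)$. Spending the extra data on lowering $g$ retains the benefit of the first term. Spending it on lowering $\kappa$ retains the benefit of the second. One of the two terms is at least half of the sum.

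**Relation to Earlier Monotonicity Results.** When $t=1$, we have $m(g)=g/(1+g)$, which is increasing, and (2) reduces to (1). Theorem 2 then recovers the well-specified case of the theorem of Patil and Du [4].

## 5 Unequal Effective Penalties

We now mix two centered Gaussians whose covariances are not proportional. On $\mathbb R\oplus\mathbb R^d$, with first basis vector $e_0$, let
$$
x\sim p\,\mathcal N(0,\,0\oplus\Sigma)+(1-p)\,\mathcal N(0,\,\tau^2e_0e_0^T),\qquad \beta=\frac{e_0}{\tau\sqrt{1-p}}.\tag{3}
$$
The zero predictor has risk $1$, so the tuned risk lies in $[0,1]$. There is no other restriction on its shape.

**Theorem 5 (Any Learning Curve).** *Fix $\sigma^2>0$, an interval $[a,b]\subset(0,1)$, a continuous function $f:[a,b]\to[0,1]$, and $\delta>0$. There are constants $p\in(0,a)$ and $\tau>0$, and matrices $\Sigma=\Sigma_d$ with eigenvalues in a fixed compact subset of $(0,\infty)$, such that model (3) satisfies*
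$$
\limsup_{d\to\infty}\big|R^*(\lfloor ud/p\rfloor)-f(u)\big|\le\delta\qquad\text{for every }u\in[a,b].
$$

*Sketch.* The target lies in a direction of small variance. Any penalty that noticeably regularizes the other component also erases the target. The tuned risk is therefore close to the ridgeless variance of that other component, which we shape through the local decay rate of its spectrum.

So the tuned risk can move between almost perfect prediction and almost no learning any finite number of times. Since $p<a$, this happens with more samples than parameters. The condition number of the covariance stays bounded as $d$ grows.

**Relation to Earlier Constructions.** The use of a rank-one mixture component to rescale the sample size seen by a high-rank component is due to Li and Sonthalia [9]. The link between spectral decay exponents and ridgeless variance appears in Mallinar et al. [15]. Compared with [8], Theorem 5 prescribes the values of the risk, along the sample size axis, after optimal tuning.

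## 6 Arbitrary Covariates

Lastly, we allow any covariate distribution and restrict the target instead. Let $\beta$ be random and independent of the covariates and noise, with $\mathbb E\beta\beta^T=\Pi\succ0$. The risk now includes the expectation over $\beta$.

**Theorem 6 (Exact Cost of an Anisotropic Target).** *Let $\Pi$ have condition number $k$, and let $\sigma^2>0$. For every covariate distribution with $\mathbb E\|x\|^2<\infty$ and all $n'>n$,*
$$
R^*(n')\le\frac{(k+1)^2}{4k}\,R^*(n).
$$
*If $d\ge3$, the constant is optimal for every $\Pi$ and every $\sigma^2>0$.*

The upper bound is an application of the classical inequality for projection with the wrong inner product [16]. The new part is that it is attained between two sample sizes, even after tuning. In particular, for $d\ge3$, the tuned risk is monotone for all covariate distributions if and only if $\Pi$ is a multiple of the identity.

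## 7 Conclusion

Optimal regularization does not always remove double descent, even when the linear model is correct and the noise is independent. For scale mixtures, a log-concavity condition decides the matter, and the possible loss is a factor of two. For general mixtures, two Gaussian components already permit every continuous shape.

The results of Sections 4 and 5 concern the proportional limit. Finite-sample versions of the criterion and of the factor two remain open. So does the largest possible increase for mixtures whose covariances are close to proportional.

## References

[1] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

[2] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

[3] P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

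[4] P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

[5] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 2018.

[6] P. Patil, J.-H. Du, R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. *ICML*, 2024.

[7] J. B. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better: when infinite overparameterization is optimal and overfitting is obligatory. *ICLR*, 2024.

[8] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

[9] X. Li, R. Sonthalia. Least squares regression can exhibit under-parameterized double descent. *NeurIPS*, 2024.

[10] K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

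[11] M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.

[12] F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 2011.

[13] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 2018.

[14] U. Adomaityte, L. Defilippis, B. Loureiro, G. Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. *Journal of Statistical Mechanics*, 2024.

[15] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

[16] W. S. Cleveland. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Annals of Mathematical Statistics*, 1971.

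[17] Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 1993.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

#### Step 1: The fixed point

Fix $\lambda>0$ and an auxiliary parameter $\rho$ with $|\rho|<\lambda/(2s_+)$. Let
$$
\alpha(g)=\gamma\,\mathbb E\frac{t}{1+tg}=\frac{\gamma L(g)}{g},
$$
which decreases from $\gamma$ to $0$. Consider the equation
$$
g=\int\frac{dH(s)}{\lambda/s+\rho+\alpha(g)}.\tag{4}
$$
Multiplying by $\alpha(g)$ turns it into $\gamma L(g)=\int\alpha(g)/(\lambda/s+\rho+\alpha(g))\,dH(s)$. The left side has positive derivative and runs from $0$ to $\gamma$. The right side has negative derivative and tends to $0$. So there is a unique positive solution, and it is smooth in $\rho$.

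At $\rho=0$, set $\kappa=\lambda/\alpha$. Then (4) reads $D_1(\kappa)=\alpha g=\gamma L(g)$, and $\lambda=\kappa D_1(\kappa)/g$. Conversely, every feasible pair solves (4) with this $\lambda$. Along feasible pairs, $\kappa D_1(\kappa)$ increases and $g$ decreases with $\kappa$. Hence $\lambda\mapsto\kappa$ is an increasing bijection from $(0,\infty)$ onto $(\kappa_0,\infty)$, where
$$
\kappa_0=\inf\{\kappa>0:D_1(\kappa)<\gamma\}.
$$
Note that $\kappa_0$ does not depend on $\nu$.

#### Step 2: The expected resolvent

Put
$$
A=\lambda\Sigma^{-1},\qquad W=\frac1d\sum_{i=1}^nt_iz_iz_i^T,\qquad Q=(W+A+\rho I)^{-1}.
$$
Let $Q_-$ be the same matrix without the last sample $(t,z)$. Both have norm $O(1)$ deterministically. Set $\bar g=\mathbb E\operatorname{tr}Q/d$ and $q=z^TQ_-z/d$. Since $\mathbb EW=(n/d)I$, Jensen's inequality shows that $\bar g$ is bounded away from zero.

Removing one sample changes $\operatorname{tr}Q$ by $O(1)$, whatever its scale. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}Q/d)=O(1/d)$. The fourth moment assumption gives $\operatorname{Var}(q\mid Q_-)=O(1/d)$. Together, these imply $\mathbb E(q-\bar g)^2=O(1/d)$.

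By exchangeability and the Sherman–Morrison formula,
$$
\mathbb E[QW]=\frac nd\,\mathbb E\Big[\frac{t}{1+tq}\,Q_-zz^T\Big].
$$
We also have
$$
\Big|\frac t{1+tq}-\frac t{1+t\bar g}\Big|\le\frac{t\,|q-\bar g|}{\bar g}.
$$
The scale $t$ is independent of $(z,Q_-)$. For unit vectors $v$ and $w$, Cauchy–Schwarz gives $\mathbb E\big[|q-\bar g|\,|v^TQ_-z|\,|z^Tw|\big]=O(d^{-1/2})$. Thus, with $\bar\alpha=(n/d)\,\mathbb E[t/(1+t\bar g)]$,
$$
\|\mathbb E[QW]-\bar\alpha\,\mathbb EQ_-\|=O(d^{-1/2}).
$$
Furthermore, $0\preceq\mathbb E(Q_--Q)\preceq\mathbb E[tQ_-zz^TQ_-]/d$, which has norm $O(1/d)$. Taking expectations in $I=QW+Q(A+\rho I)$ yields
$$
\big\|\mathbb EQ-(A+(\rho+\bar\alpha)I)^{-1}\big\|=O(d^{-1/2}).\tag{5}
$$
Taking normalized traces shows that every limit point of $\bar g$ solves (4). Hence $\bar g\to g$ and $\bar\alpha\to\alpha(g)$.

#### Step 3: Bias and variance

Let $b=\Sigma^{1/2}\beta$. At $\rho=0$,
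$$
R(n,\lambda)=b^TA\,\mathbb E[Q^2]\,Ab+\frac{\sigma^2}{d}\,\mathbb E\big[\operatorname{tr}Q-\operatorname{tr}(AQ^2)\big].
$$
We have $Q^2=-\partial_\rho Q$. The functions $b^TA\,\mathbb E[Q]Ab$ and $\mathbb E\operatorname{tr}(AQ)/d$ are convex in $\rho$. By (5), they converge near $\rho=0$ to differentiable limits. Their derivatives at $0$ therefore converge as well.

Let $\Delta=1+\partial_\rho\alpha$ at $\rho=0$. Differentiating (4) gives $\partial_\rho g=-\Delta D_2/\alpha^2$. Using $\alpha g=D_1=\gamma L$, we get
$$
\Delta-1=-\gamma\,\frac{\mathbb E\ell^2}{g^2}\,\partial_\rho g=\Delta\,\theta m,\qquad\text{so}\qquad\Delta=\frac1{1-\theta m}.
$$
The bias tends to $\Delta B$. The variance tends to
$$
\sigma^2\Big(g-\Delta\frac{D_1-D_2}{\alpha}\Big)=\sigma^2g\big(1-\Delta(1-\theta)\big)=\sigma^2\Delta\,\theta g(1-m).
$$
This proves (2).

#### Step 4: The infimum

Step 3 gives $\limsup R^*(n)\le\mathcal R(\gamma)$. For the reverse inequality, let $S=X^TX/d$ and $P_\lambda=\lambda(S+\lambda I)^{-1}$, and let $P_0$ be the projector onto $\ker S$. Then
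$$
R(n,\lambda)=\mathbb E\|\Sigma^{1/2}P_\lambda\beta\|^2+\frac{\sigma^2}d\,\mathbb E\operatorname{tr}\big[\Sigma S(S+\lambda I)^{-2}\big].\tag{6}
$$
On any interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, this is Lipschitz in $\lambda$ uniformly in $d$. So the convergence is uniform there, and only the two ends remain.

For $\lambda\ge\lambda_1$, we have $(I-P_\lambda)^2\preceq S/\lambda_1$. Hence $R(n,\lambda)\ge\beta^T\Sigma\beta-O(\lambda_1^{-1/2})$. Letting $\kappa\to\infty$ in (2) shows that $\lim\beta^T\Sigma\beta\ge\mathcal R(\gamma)$.

For $\lambda\le\lambda_0$, the second term of (6) is at least its value at $\lambda_0$. The matrices $P_0\preceq P_\lambda\preceq P_{\lambda_0}\preceq I$ commute, so
$$
R(n,\lambda)\ge R(n,\lambda_0)-C\sqrt{\beta^T\mathbb E[P_{\lambda_0}-P_0]\beta},\tag{7}
$$
where $C$ does not depend on $d$ or $\lambda_0$. By (5),
$$
\beta^T\mathbb E[P_\lambda]\beta\to\psi(\kappa):=\int\frac{\kappa}{s(s+\kappa)}\,dG(s),
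$$
and this limit decreases to $\psi(\kappa_0)$ as $\lambda\downarrow0$.

We claim that $\liminf\beta^T\mathbb E[P_0]\beta\ge\psi(\kappa_0)$. If $\gamma\ge1$, then $\kappa_0=0$ and the claim is trivial. If $\gamma<1$, replace every $t_i$ by $1$. This leaves $P_0$ unchanged. Write $\tilde S$ and $\tilde P_\lambda$ for the new matrices. By the Bai–Yin theorem [17], the smallest singular value of the $n\times d$ matrix with rows $z_i^T/\sqrt d$ tends to $1-\sqrt\gamma$. So for some $c>0$, with probability tending to one, all nonzero eigenvalues of $\tilde S$ exceed $c$. On this event, $P_0\succeq\tilde P_\lambda-(\lambda/c)I$. Applying the previous display with $t=1$ and letting $\lambda\downarrow0$ proves the claim.

The error term in (7) therefore vanishes as $d\to\infty$ and then $\lambda_0\downarrow0$. Letting also $\lambda_1\to\infty$ completes the proof. ∎

### A.2 Two Lemmas

Let $\langle\cdot\rangle$ denote expectation under the probability measure $\ell\,d\nu/L$. Then $m=\langle\ell\rangle$. Put $v=\langle\ell^2\rangle-m^2$.

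**Lemma 7.** *With $u=\log g$,*
$$
\partial_u\log L=1-m,\qquad\partial_um=m(1-m)-2v.
$$
*Moreover, $g(1-m(g))$ is increasing for every $\nu$.*

*Proof.* We have $\partial_u\ell=\ell(1-\ell)$, which is bounded, so we may differentiate under the expectation. This gives the first identity, and
$$
\partial_um=2\langle\ell(1-\ell)\rangle-m(1-m)=m(1-m)-2v.
$$
It follows that $\partial_u[g(1-m)]=g[(1-m)^2+2v]>0$. ∎

The next lemma supplies the counterexamples for Theorems 2 and 4. Define $\mu=m\circ L^{-1}$ on $(0,1)$. This function is continuous, satisfies $y\le\mu(y)<1$, and is unchanged when $t$ is multiplied by a constant. For $0<h<h'<1$ and $\gamma\in(h,1)$, put
$$
\omega(x)=\frac{[(x-h)(h'-x)]_+}{h'-h},\qquad\vartheta(x)=1-\frac{\omega(x)}x,\qquad J(\gamma)=\sup_{h\le x<\gamma}\big\{1-\vartheta(x)\mu(x/\gamma)\big\}.
$$

**Lemma 8.** *Fix $\nu$, $h$, $h'$ and finitely many values $\gamma\in(h,1)$. There are $H$, $G$ and $\sigma^2>0$ satisfying Assumption 1 for which $1/\mathcal R(\gamma)$ is arbitrarily close to $J(\gamma)$ at each of these values.*

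*Proof.* For fixed $H$ and $G$, the infimum $\mathcal R(\gamma)$ decreases to its noiseless value as $\sigma\downarrow0$. So we may take $\sigma=0$. Then
$$
\frac1{\mathcal R(\gamma)}=\sup_{\kappa:\,D_1(\kappa)<\gamma}\frac{1-\theta(\kappa)\,\mu(D_1(\kappa)/\gamma)}{B(\kappa)}.\tag{8}
$$
Let $U_T$ be the law of a variable whose logarithm is uniform on $[-2T,-T]$. Take
$$
H=h\,\delta_{e^T}+(h'-h)\,\delta_1+(1-h')\,U_T,\qquad G=T\,\delta_{e^T}+\delta_{e^{-3T}}.
$$
The second atom of $G$ is carried by a single eigenvalue of $\Sigma$, which does not affect $H$. Below, $T\to\infty$ and all error terms are uniform in $\kappa$. Substituting $\log s$ as the variable of integration gives
$$
\int\frac{s\kappa}{(s+\kappa)^2}\,dU_T(s)\le\frac1T.\tag{9}
$$

The constraint $D_1(\kappa)<\gamma$ forces $\kappa>e^{-2T}(1-\gamma)/\gamma$. Hence the second atom of $G$ contributes $1-o(1)$ to $B$. If $\kappa\ge T^{-1/4}e^T$, the first atom contributes at least $\sqrt T/4$, and the ratio in (8) is $o(1)$.

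Now suppose $\kappa<T^{-1/4}e^T$, and write $w=1/(1+\kappa)$. The first atom of $H$ contributes $h-o(1)$ to $D_1$. By (9),
$$
D_1-D_2=(h'-h)\,w(1-w)+o(1).
$$
There are two cases.

- If $\kappa\ge e^{-T/2}$, then $D_1=h+(h'-h)w+o(1)$.
- If $\kappa<e^{-T/2}$, then $w=1-o(1)$ and $D_1\ge h'-o(1)$.

In both cases, $D_1\ge h-o(1)$ and $D_1-D_2=\omega(D_1)+o(1)$. So $\theta=\vartheta(D_1)+o(1)$. By continuity of $\mu$ at $h/\gamma$, the limit superior of (8) is at most $J(\gamma)$.

Conversely, fix $x\in(h,\gamma)$ and solve $D_1(\kappa)=x$. Since $D_1\le h+1/(1+\kappa)$, this $\kappa$ stays bounded. Thus $B\to1$, and the ratio in (8) tends to $1-\vartheta(x)\mu(x/\gamma)$. Taking the supremum over $x$ finishes the proof. ∎

### A.3 Proof of Theorem 2

Conditions 2 and 3 are equivalent by the first identity of Lemma 7.

Suppose $m$ is nondecreasing. Let $(\kappa,g)$ be feasible at $\gamma$, and let $\gamma'>\gamma$. Then $(\kappa,g')$ is feasible at $\gamma'$ for some $g'<g$. By Lemma 7 and (2), $F(\kappa,g')\le F(\kappa,g)$. Hence $\mathcal R(\gamma')\le\mathcal R(\gamma)$.

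Suppose instead that $m$ is not nondecreasing. Then $\mu(y_1)>\mu(y_2)$ for some $y_1<y_2$. Since $\mu(y)\to1$ as $y\to1$, the function $\mu$ attains its minimum $\mu_0$ over $[y_1,1)$ at some $y_0>y_1$. We have $0<\mu_0<\mu(y_1)$.

Take $\gamma'=1/2$ and $h=y_1/2$. Choose $h'\in(h,y_0/2)$ so close to $h$ that
$$
\vartheta(x)\mu(x/\gamma')\ge\mu_0\qquad\text{for }x\in[h,h'].
$$
This is possible because $\vartheta\ge1-(h'-h)/(4h)$ and $\mu$ is continuous at $y_1$. For $x>h'$ the same inequality holds, since $\vartheta(x)=1$ and $x/\gamma'\ge y_1$. Thus $J(\gamma')\le1-\mu_0$.

Let $x_0=(h+h')/2$ and $\gamma=x_0/y_0$. Then $h<x_0<\gamma<\gamma'$, and
$$
J(\gamma)\ge1-\vartheta(x_0)\mu_0>1-\mu_0\ge J(\gamma').
$$
Lemma 8 now gives a problem with $\mathcal R(\gamma)<\mathcal R(\gamma')$. ∎

### A.4 Proof of Corollary 3

*Part 1.* Let $\varsigma(w)=1/(1+e^{-w})$. Then
$$
L(e^u)=\mathbb E\,\varsigma(u+\log t)=\int\mathbb P(\log t\ge w-u)\,\varsigma'(w)\,dw.
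$$
The logistic density $\varsigma'$ is log-concave, and convolutions of log-concave functions are log-concave [18]. So condition 3 holds. In each listed example, $\log t$ has a log-concave density, and hence a log-concave survival function.

*Part 2.* By Lemma 7, we must check that $2v\le m(1-m)$ for every $g$. The odds $\ell/(1-\ell)=tg$ lie in $[o_1,r^2o_1]$, where $o_1=c^2g$. Let $\ell_1\le\ell_2$ be the values of $\ell$ at the endpoints, and put $o=m/(1-m)$. From $\langle(\ell_2-\ell)(\ell-\ell_1)\rangle\ge0$, we get $v\le(\ell_2-m)(m-\ell_1)$. Therefore
$$
\frac v{m(1-m)}\le\frac{(r^2o_1-o)(o-o_1)}{o\,(1+o_1)(1+r^2o_1)}\le\frac{o_1(r-1)^2}{(1+o_1)(1+r^2o_1)}\le\Big(\frac{r-1}{r+1}\Big)^2.
$$
The last two steps use $o+r^2o_1^2/o\ge2ro_1$ and $1+r^2o_1^2\ge2ro_1$. The right side is at most $1/2$ exactly when $r\le3+2\sqrt2$.

For the stated two-point law, choose $g$ so that $o_1=1/r$. Then $\ell_1=1/(1+r)$ and $\ell_2=r/(1+r)$, and both have weight $1/2$ under $\langle\cdot\rangle$. So $m=1/2$, and all three inequalities are equalities. Hence $\partial_um<0$ at this point when $r>3+2\sqrt2$. ∎

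### A.5 Proof of Theorem 4

#### Step 1: The upper bound

Let $(\kappa,g)$ be feasible at $\gamma$, and write $B,\theta,m$ for the values at this pair. Put
$$
N=B+\sigma^2\theta g(1-m),\qquad p_1=1-\theta,\qquad p_2=\theta(1-m).
$$
Then $F(\kappa,g)=N/(p_1+p_2)$.

First keep $\kappa$ fixed. The pair $(\kappa,g')$ is feasible at $\gamma'$ for some $g'<g$. By Lemma 7, its numerator in (2) is at most $N$. Its denominator is at least $p_1$. So $\mathcal R(\gamma')\le N/p_1$.

Next keep $g$ fixed. If $\gamma'L(g)<1$, then $(\kappa',g)$ is feasible at $\gamma'$ for some $\kappa'<\kappa$. Since $B(\kappa')\le B$ and $\theta(\kappa')\le1$,
$$
\mathcal R(\gamma')\le\frac{B+\sigma^2g(1-m)}{1-m}\le\frac N{p_2}.
$$
If $\gamma'L(g)\ge1$, then $\gamma'>1$, and we let $\kappa'\downarrow0$ along pairs feasible at $\gamma'$. We get $B(\kappa')\to0$, $\theta(\kappa')\to1$ and $g'\to L^{-1}(1/\gamma')\le g$. So again $\mathcal R(\gamma')\le\sigma^2g\le N/p_2$.

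Together, these give $\mathcal R(\gamma')\le N/\max(p_1,p_2)\le2F(\kappa,g)$. Take the infimum over feasible pairs.

#### Step 2: Sharpness

Fix $0<\gamma<\gamma'<1$ and $0<b<1-\gamma/\gamma'$. Let $t=1$ with probability $b$, and otherwise let $\log t$ be uniform on $[T,2T]$. Rescaling $t$ to have mean one does not change $\mu$.

Write $w=g/(1+g)$ and let $T\to\infty$. As in (9), $\mathbb E[\ell(1-\ell)]=bw(1-w)+o(1)$ uniformly in $g$. If $g\ge e^{-T/2}$, then $L=1-b+bw+o(1)$. Otherwise, $w=o(1)$ and $L\le1-b+o(1)$. It follows that
$$
\mu(y)\to1-\chi(y),\qquad\text{where}\qquad\chi(y)=\frac{[(y-1+b)(1-y)]_+}{by},
$$
uniformly for $y$ bounded away from zero. Let $\chi_*=\max\chi$, so that $0<\chi_*\le b/(4(1-b))$.

Take $h=(1-b)\gamma$ and $h'=\gamma$. Then $\vartheta(x)=1-\chi(x/\gamma)$, and so
$$
J(\gamma)\to1-(1-\chi_*)^2.
$$
The functions $\chi(x/\gamma)$ and $\chi(x/\gamma')$ have disjoint supports, because $\gamma<(1-b)\gamma'$. Hence $J(\gamma')\to\chi_*$.

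By Lemma 8, the ratio $\mathcal R(\gamma')/\mathcal R(\gamma)$ can be made arbitrarily close to $2-\chi_*$. Let $b\downarrow0$. ∎

### A.6 Proof of Theorem 5

We may assume $\delta<1$. Let $\tilde f=\max(f,\delta/4)$.

#### Step 1: Choose the spectrum

Extend $\phi(u)=\tilde f(u)/u$ from $[a,b]$ to a positive continuous function on $[0,1]$, and let $\Phi(u)=\int_0^u\phi$. Give $\Sigma_d$ the eigenvalues $e^{-T\Phi(i/d)}$ for $i=1,\dots,d$. The constant $T$ will not depend on $d$.

Let $\varsigma$ again be the logistic function. At $\kappa=e^{-T\Phi(\xi)}$,
$$
D_1=\int_0^1\varsigma\big(T(\Phi(\xi)-\Phi(r))\big)\,dr,\qquad T(D_1-D_2)=\int_0^1T\varsigma'\big(T(\Phi(\xi)-\Phi(r))\big)\,dr.
$$
As $T\to\infty$, these tend to $\xi$ and $1/\phi(\xi)$, uniformly for $\xi$ in compact subsets of $(0,1)$. The second limit follows by substituting $w=T(\Phi(\xi)-\Phi(r))$ and using $\int\varsigma'=1$.

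Apply Theorem 1 with $t=1$, zero target, unit noise and sample ratio $u$. The limiting risk is
$$
V(u,\lambda)=\frac{D_2(\kappa)}{u-D_2(\kappa)},\qquad\text{where }\lambda=\kappa\,(u-D_1(\kappa)).
$$
As $\lambda\downarrow0$, it increases to $V_0(u)=u/(D_1-D_2)-1$, evaluated at the $\kappa$ with $D_1(\kappa)=u$. These functions are continuous in $u$, so by Dini's theorem the convergence is uniform on $[a,b]$. By the previous paragraph, $V_0(u)/T\to u\phi(u)=\tilde f(u)$ uniformly on $[a,b]$ as $T\to\infty$.

#### Step 2: Choose the constants

Set $p=1/(\sigma^2T)$. First choose $T$ so large that $p<a$ and $|p\sigma^2V_0-\tilde f|\le\delta/4$ on $[a,b]$. Then choose $\lambda_0>0$ so that $p\sigma^2V(u,\lambda_0)\ge\tilde f(u)-\delta/2$ on $[a,b]$. Finally, choose $\tau>0$ so that
$$
\Big(\frac{\lambda_0}{\lambda_0+\tau^2/p}\Big)^2\ge1-\delta.
$$

#### Step 3: Bound the tuned risk

Let $n=\lfloor ud/p\rfloor$. We keep the penalty in the form $d\lambda$, which does not affect the infimum. Both $X^TX$ and the population covariance are block diagonal. Let $S_0$ be the first diagonal entry of $X^TX/d$, and let $M$ be the number of samples from the high-rank component. In probability,
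$$
S_0\to(1-p)\tau^2u/p\in(0,\tau^2/p),\qquad M/d\to u.
$$
The risk splits as
$$
R(n,\lambda)=\mathbb E\Big(\frac\lambda{S_0+\lambda}\Big)^2+\frac{(1-p)\tau^2\sigma^2}{d}\,\mathbb E\frac{S_0}{(S_0+\lambda)^2}+p\sigma^2\,\mathbb E V_d(M,\lambda).
$$
Here $V_d(M,\lambda)$ is the second term of (6) for $M$ Gaussian samples and unit noise. It is nonincreasing in $\lambda$ and at most $s_+/(4\lambda)$. So for fixed $\lambda$, the last term tends to $p\sigma^2V(u,\lambda)$. The middle term tends to zero.

Letting $d\to\infty$ and then $\lambda\downarrow0$ gives
$$
\limsup R^*(n)\le p\sigma^2V_0(u)\le f(u)+\delta/2.
$$
For all $\lambda\ge\lambda_0$, the first term is at least its value at $\lambda_0$, whose limit is at least $1-\delta$. For all $\lambda\le\lambda_0$, the last term is at least its value at $\lambda_0$, whose limit is at least $f(u)-\delta/2$. Since $f\le1$, we conclude that $\liminf R^*(n)\ge f(u)-\delta$. ∎

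### A.7 Proof of Theorem 6

Write $K=(k+1)^2/(4k)$. In this proof, we absorb the factor $d$ into $\lambda$.

#### Step 1: The upper bound

Condition on the $n'$ training covariates and the test point. The vector $\zeta=(\beta,\varepsilon_1,\dots,\varepsilon_{n'})$ has second moment matrix $V=\Pi\oplus\sigma^2I$, and $y=[X\ \ I]\,\zeta$. Let $a$ be the smallest eigenvalue of $\Pi$, and let $W=aI\oplus\sigma^2I$. Then $W\preceq V\preceq kW$.

The error of any predictor that is linear in $y$ has the form $r^T\zeta$, where $r$ lies in the affine space $(x,0)+\operatorname{range}([X\ \ I]^T)$. Ridge regression with $\lambda=\sigma^2/a$ corresponds to the point $r_*$ of this space that minimizes $r^TWr$. So $r^TWr_*=r_*^TWr_*$ for every $r$ in the space. By Cauchy–Schwarz,
$$
(r_*^TWr_*)^2\le(r^TVr)\,(r_*^TWV^{-1}Wr_*).
$$
The Kantorovich inequality states that $(w^TCw)(w^TC^{-1}w)\le K\|w\|^4$ whenever $I\preceq C\preceq kI$. With $C=W^{-1/2}VW^{-1/2}$ and $w=W^{1/2}r_*$, it gives
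$$
(r_*^TVr_*)\,(r_*^TWV^{-1}Wr_*)\le K\,(r_*^TWr_*)^2.
$$
Hence $r_*^TVr_*\le K\,r^TVr$. Ridge regression on the first $n$ samples, with any penalty, is one such linear predictor. Taking expectations proves the bound.

#### Step 2: Sharpness

Multiplying $x$ by a large constant has the same effect on the ratio $R^*(n')/R^*(n)$ as making $\sigma$ small. For a fixed distribution, $R^*(n)$ decreases to its noiseless value as $\sigma\downarrow0$. So we may take $\sigma=0$. Then $\|\hat\beta_\lambda-\beta\|\le\|\beta\|$ for every sample and every $\lambda$.

Let $e_1,e_2,e_3$ be orthonormal eigenvectors of $\Pi$ with eigenvalues $a$, $b=ka$ and $c$. Put
$$
u=e_1+e_2,\qquad w=be_1-ae_2,\qquad r_0=\mathbb E(w^T\beta)^2=ab(a+b).
$$
Since $w-\tfrac12(u^Tw)u=\tfrac12(a+b)(e_1-e_2)$,
$$
\mathbb E\big(w^T(\beta-\tfrac12uu^T\beta)\big)^2=\frac{(a+b)^3}4=Kr_0.\tag{10}
$$
For small $q>0$, set $n'=\lceil q^{-2}\rceil$, $\eta=q/n'$ and $\Lambda=Kr_0/c$. Let
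$$
x=\begin{cases}u&\text{with probability }q,\\ w/\sqrt\eta&\text{with probability }\eta,\\ \sqrt{\Lambda/\eta}\;e_3&\text{with probability }\eta,\\ \sqrt\eta\;e_3&\text{otherwise.}\end{cases}
$$
As $q\to0$, we have $\mathbb Exx^T=ww^T+\Lambda e_3e_3^T+o(1)$. This matrix is bounded, so training samples of total probability $o(1)$ contribute $o(1)$ to the risk, uniformly in $\lambda$.

A single training point equals $\sqrt\eta\,e_3$ with probability $1-o(1)$. As $\lambda\downarrow0$, the estimator then recovers $e_3^T\beta$ and sets the other coordinates to zero. So $R^*(1)\le r_0+o(1)$.

With probability $1-o(1)$, a sample of size $n'$ consists of $M\ge1$ copies of $u$ and $n'-M$ copies of $\sqrt\eta\,e_3$. On this event,
$$
\hat\beta_\lambda=\frac{M}{2M+\lambda}\,uu^T\beta+\frac{s}{s+\lambda}\,e_3e_3^T\beta,\qquad s=(n'-M)\eta\le q.
$$
If $\lambda\ge\sqrt q$, the error along $e_3$ contributes $\Lambda c-o(1)=Kr_0-o(1)$ to the risk. If $\lambda<\sqrt q$, then $M/(2M+\lambda)=\tfrac12-o(1)$, and by (10) the error along $w$ contributes $Kr_0-o(1)$.

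Hence $R^*(n')\ge Kr_0-o(1)$, and $R^*(n')/R^*(1)\to K$ as $q\to0$. ∎
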